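# Approximation error of Gaussian mixtures with shrinking bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Risk bounds for Gaussian location mixtures begin with the relative entropy from the data-generating density $p$ to the class of all mixtures with bandwidth $\sigma$. We ask which densities make this error of order $\sigma^\alpha$. We give a necessary and sufficient condition for every $\alpha>0$ and every dimension, without tail, boundedness or positivity assumptions.

Smoothness alone does not decide the matter. A wavelet component of $\sqrt p$ with width $\ell$ and relative amplitude $\rho$ behaves as if its width were $\ell\sqrt{\log(e/\rho)}$. For $\alpha<5$, the energy of the components with effective width below $\sigma$ determines the error. For $\alpha>5$, the tail of the score function is needed as well.

As a consequence, the usual $\sigma^{2\beta}$ bound for $\beta$-smooth densities improves to $(\sigma^2/\log(1/\sigma))^\beta$ under the usual hypotheses. The same criterion determines the expected redundancy of a penalized maximum likelihood estimator and the rate at which Shannon's lower bound on the rate-distortion function becomes tight.

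## 1 Introduction

Li and Barron [2000] showed that a greedily constructed $k$-component mixture comes within order $1/k$, in relative entropy, of the best mixture from its family. Brinda, Klusowski and Barron extended this theory to Gaussian components with unconstrained means. Their risk bound has the leading term

$$\mathsf D(\sigma):=\inf_{q\in\mathcal C_\sigma}D(P\|q),\qquad \mathcal C_\sigma:=\{Q*\phi_\sigma: Q\text{ a probability measure on }\mathbb R^d\},$$

where $\phi_\sigma$ is the $N(0,\sigma^2I_d)$ density. Their Lemma 4.5 shows that $\mathsf D(\sigma)=O(\sigma^\alpha)$ if $D(X\|X+h)\le C|h|^\alpha$ for $X\sim P$. That condition cannot hold with $\alpha>2$, and it is not necessary. We determine the condition that should replace it.

Other sufficient conditions were developed for adaptive density estimation. Ghosal and van der Vaart [2007] treated twice differentiable densities. Kruijer et al. [2010] reached arbitrary smoothness $\beta$ by an approximate deconvolution; see also Maugis-Rabusseau and Michel [2013]. Shen et al. [2013, Thm 3] obtained squared Hellinger error $O(\sigma^{2\beta})$ in any dimension from a local Hölder condition and moment conditions on the relative derivatives of $p$. We know of no converse to these results. Nguyen [2026] studies whether relative entropy approximation by finite mixtures is possible at all, and Ma et al. [2024] study the number of components needed at a fixed bandwidth.

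Our criterion has a simple interpretation. Convolution with $\phi_\sigma$ damps a ripple of width $\ell$ by roughly $e^{-\sigma^2/\ell^2}$. A mixing density can compensate by exaggerating the ripple, provided that it stays non-negative. A ripple whose amplitude is a fraction $\rho$ of the local density can therefore be reproduced until $\sigma$ reaches about $\ell\sqrt{\log(1/\rho)}$. Such cutoffs are familiar from deconvolution [Fan, 1991], where the sample size sets them. Here non-negativity sets the cutoff, separately at each location and scale.

Section 2 states the characterization and applies it to smooth densities and to examples. Section 3 treats expected redundancy and rate-distortion theory, and Section 4 describes what remains open. The proofs are collected after the discussion.

## 2 Approximation error of mixtures

Let $P$ have density $p$, put $u:=\sqrt p$, and let $\|\cdot\|$ denote the $L^2(\mathbb R^d)$ norm. The squared Hellinger approximation error is

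$$\mathsf H(\sigma):=\inf_{q\in\mathcal C_\sigma}\|u-\sqrt q\|^2\le\mathsf D(\sigma).$$

The Bhattacharyya approximation error lies between the two. All three are non-decreasing in $\sigma$, because the classes are nested.

Fix an integer $m\ge2$ and an orthonormal basis $(\psi_I)$ of tensor-product Daubechies wavelets of class $C^{2m+1}$, using all scales $\ell_I\in2^{\mathbb Z}$. Let $I^*$ be the supporting cube of $\psi_I$; its side is a fixed multiple of $\ell_I$. For each non-zero coefficient $c_I:=\langle u,\psi_I\rangle$, define its *relative amplitude* and *effective width* by

$$\rho_I:=\frac{|c_I|}{\sqrt{P(I^*)}}\le1,\qquad \tau_I:=\ell_I\sqrt{\log(e/\rho_I)}.$$

The *roughness* and *steepness* of $p$ at bandwidth $\sigma$ are

$$\Omega(\sigma):=\sum_{I:\,\tau_I\le\sigma}c_I^2,\qquad \mathsf S(\sigma):=\sup_{|h|\le\sigma}\int\big(u(x+h)-2u(x)\big)_+^2\,dx.$$

Both are non-decreasing and at most 1. If $\tau_I$ were replaced by $\ell_I$, the condition $\Omega(\sigma)=O(\sigma^\alpha)$ would say that $u$ belongs to the Besov space $B^{\alpha/2}_{2,\infty}$.

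Since $\mathsf D$ can vanish on an interval, it has to be compared with these functions across bandwidths. Given $\alpha>0$, write $F\preceq F'$ if there are positive numbers $\epsilon,a_j,t_j$, not depending on $P$, such that

$$F(\sigma)\le\sum_ja_jF'(t_j\sigma)\quad\text{for all }\sigma>0,\qquad \sum_ja_j\big(t_j^{\alpha-\epsilon}+t_j^{\alpha+\epsilon}\big)<\infty.\tag{1}$$

This relation is transitive. Write $F\simeq F'$ if it holds in both directions.

**Theorem 2.1.** *Let $0<\alpha<2m$. For every density $p$ on $\mathbb R^d$,*

$$\mathsf D\simeq\mathsf H\simeq\Omega+\mathsf S.$$

*In particular, let $r(\sigma)=\sigma^\alpha(\log(1/\sigma))^\kappa$ with $\kappa\in\mathbb R$. If one of the three functions is $O(r(\sigma))$ as $\sigma\to0$, then all three are. If one has exact order $r(\sigma)$, then all three do.*

Steepness can always be either dropped or expressed through the score. Let

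$$\mathsf T(\sigma):=P\{|\nabla\log p|\ge1/\sigma\},$$

where $\nabla\log p:=2\nabla u/u$ if $u$ is in the Sobolev space $H^1$. Otherwise set $\mathsf T\equiv1$.

**Theorem 2.2.** *Let $0<\alpha<2m$. If $\alpha<5$, then $\mathsf D\simeq\Omega$. If $\alpha>2$, then $\mathsf D\simeq\Omega+\mathsf T$.*

Integrating (1) gives a non-asymptotic form. For $2<\alpha<2m$, with constants independent of $P$,

$$\int_0^\infty\mathsf D(\sigma)\frac{d\sigma}{\sigma^{1+\alpha}}\ \asymp\ \sum_I\frac{c_I^2}{\ell_I^\alpha\,[\log(e/\rho_I)]^{\alpha/2}}+\mathbb E|\nabla\log p(X)|^\alpha.$$

For $0<\alpha<\min(5,2m)$, the same equivalence holds without the last term.

Next we return to the standard smoothness assumptions. Suppose that for $P$-almost every $x$ there are $M(x)\ge1$ and coefficients $|a_k(x)|\le M(x)^{|k|}$, indexed by multi-indices, such that

$$\Big|\frac{p(x+h)}{p(x)}-1-\sum_{1\le|k|<\beta}a_k(x)h^k\Big|\le(M(x)|h|)^\beta\quad\text{for }|h|\le\frac1{M(x)}.\tag{2}$$

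By Taylor's theorem, the hypotheses of [Shen et al., 2013, Thm 3] imply (2) with $\mathbb EM(X)^{2\beta+\epsilon}<\infty$ for some $\epsilon>0$. The next result strengthens their conclusion in both the divergence and the rate.

**Corollary 2.3.** *If (2) holds and $\mathbb EM(X)^{2\beta+\epsilon}<\infty$ for some $\epsilon>0$, then*

$$\mathsf D(\sigma)=O\Big(\Big[\frac{\sigma^2}{\log(1/\sigma)}\Big]^\beta\Big).$$

*For each non-integer $\beta>0$, there is such a density for which $\mathsf D$ and $\mathsf H$ have exactly this order.*

The criterion also gives exact orders for individual densities.

**Corollary 2.4.** *Let $d=1$ and $\sigma\to0$.*

1. *For the Laplace density, $\mathsf D(\sigma)\asymp\sigma^3(\log(1/\sigma))^{-3/2}$.*
2. *For the gamma density with shape $\alpha>0$, $\mathsf D(\sigma)\asymp\sigma^\alpha$.*
3. *For $p(x)=x^4\phi_1(x)/3$, $\mathsf D(\sigma)\asymp\sigma^5$.*

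The square roots of the Laplace density and the gamma density with shape 3 each have a single corner, so they have the same Besov smoothness. Their errors differ because only the Laplace corner sits at a positive height. In the third example $\sqrt p$ is a Schwartz function, which shows that the number 5 in Theorem 2.2 cannot be increased.

## 3 Expected redundancy and rate-distortion

Let $X_1,\dots,X_n\overset{iid}\sim P$ and $\epsilon_n:=(\log n)^{2d+2}/n$. Let $(\hat\sigma,\hat p)$ maximize the log-likelihood minus the penalty $n\epsilon_n\sigma^{-d}$ over dyadic $\sigma\in[1/n,1]$ and densities in $\mathcal C_\sigma$. The component means are unconstrained. The expected redundancy rate is

$$\mathcal R_n:=\mathbb E\Big[\frac1n\sum_i\log\frac{p(X_i)}{\hat p(X_i)}+\epsilon_n\hat\sigma^{-d}\Big].$$

The next theorem identifies the densities at which a given redundancy rate is attained, in the spirit of the maxisets of Autin et al. [2010].

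**Theorem 3.1.** *Suppose $\mathbb Ee^{a|X|^2}<\infty$ for some $a>0$, and let $0<\alpha<2m$. Then*

$$\mathcal R_n=O\big(\epsilon_n^{\alpha/(\alpha+d)}\big)\quad\text{if and only if}\quad\Omega(\sigma)+\mathsf S(\sigma)=O(\sigma^\alpha).$$

*In that case, $\mathbb E\|\sqrt p-\sqrt{\hat p}\|^2=O(\epsilon_n^{\alpha/(\alpha+d)})$ as well.*

For the second application, let $R(t):=\inf\{I(X;Y):\mathbb E|X-Y|^2\le t\}$ be the quadratic rate-distortion function. If the differential entropy $h(P)$ is finite, the gap in Shannon's lower bound is

$$\Gamma(\sigma):=R(d\sigma^2)-h(P)+\tfrac d2\log(2\pi e\sigma^2).$$

Linder and Zamir [1994] and Koch [2016] gave conditions for this gap to vanish as $\sigma\to0$. The known correspondence between rate-distortion theory and mixture fitting (see Rose [1994]) lets us determine how quickly it does so.

**Theorem 3.2.** *If $h(P)$ is finite, then $\mathsf D(\sigma)\le\Gamma(\sigma)$. Moreover, $\Gamma(\sigma)\le\mathsf D(2\sigma)$ whenever $\mathsf D(2\sigma)<d/4$. Hence, for $r$ as in Theorem 2.1, $\Gamma$ is $O(r)$ if and only if $\Omega+\mathsf S$ is, and likewise for exact order.*

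For example, the gap for a Laplace source at distortion $t$ has exact order $(t/\log(1/t))^{3/2}$.

## 4 Discussion

The characterization separates two limitations of Gaussian mixtures. They cannot follow fine ripples unless those ripples are faint, and they cannot follow a density that changes by a constant factor over much less than one bandwidth. Up to constants, these account for every polynomial rate, including its logarithmic factor.

Several questions remain open. Our constants depend on the dimension, and we do not identify leading constants or distinguish among rates faster than every power. The logarithmic power in the penalty of Section 3 has not been optimized. That estimator also uses free weights and full maximization, so Theorem 3.1 makes no claim about greedy fitting.

## Proofs

We follow the classical pattern of a Jackson inequality and a Bernstein inequality [DeVore and Lorentz, 1993]. Here both inequalities must depend on the local relative amplitude.

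Throughout, $\lambda$ ranges over $\{1,2,4,\dots\}$. Through the proof of Theorem 2.2, constants do not depend on $P$. All definitions are covariant under dyadic dilation, so monotonicity lets us prove a bound of the form (1) at a single bandwidth.

We use the following standard wavelet facts [Meyer, 1992]. The cubes $I^*$ of one scale have bounded overlap. The terms with $\ell_I>1$ sum to the projection onto compactly supported $C^{2m+1}$ scaling functions of unit scale. Each $\psi_I$ annihilates polynomials of degree less than $m$. Finally, for $0\le s\le2m$,

$$\Big\|(-\Delta)^{s/2}\sum_Ia_I\psi_I\Big\|^2\le C\sum_Ia_I^2\ell_I^{-2s},\qquad|\langle w,\psi_I\rangle|\le C\ell_I^m\|\nabla^mw\|_{L^2(I^*)}.\tag{3}$$

For non-zero $v\ge0$ in $L^2$, and with $\omega(h):=e^{-2\sqrt{1+|h|^2}}$, define

$$W(v,t):=\sup_{|h|\le t}\|(v(\cdot+h)-2v)_+\|,\qquad\mathcal M_tv(x):=\Big(\int v(x+th)^2\omega(h)\,dh\Big)^{1/2}.$$

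Thus $\mathsf S(t)=W(u,t)^2$ and $|W(v,t)-W(v',t)|\le3\|v-v'\|$. Because $|\nabla^j\omega|\le C_j\omega$, we also have $|\nabla^j\mathcal M_1v|\le C_j\mathcal M_1v$.

**Lemma 4.1.** *There is a constant $C_0$ such that $\mathcal M_tv\le C_0v+b$ for some $b\ge0$ with $\|b\|\le C_0W(v,t)$.*

*Furthermore, let $G=\mathcal M_1v$, and let $f\in C^{2m}$ satisfy $|\nabla^jf|\le AG$ for $0\le j\le2m$. Then there are $g\in C^{2m}$ and a closed set $Z$ such that $g=f$ off $Z$ and*

$$g\ge G/C,\qquad|\nabla^jg|\le CG\quad(0\le j\le2m),\qquad\|G1_Z\|\le C\big(\|v-f\|+W(v,1)\big),$$

*where $C$ may depend on $A$.*

*Proof.* Let $n(h)=\lfloor|h|\rfloor+1$. Telescoping over $n(h)$ equal steps gives

$$v(x+th)\le2^{n(h)}v(x)+b_h(x),\qquad\|b_h\|\le2^{n(h)}W(v,t).$$

Minkowski's inequality proves the first claim, with $C_0^2=\int4^{n(h)}\omega(h)\,dh<\infty$.

Choose a smooth function $\vartheta\ge1/(4C_0)$ that is the identity on $[1/(2C_0),\infty)$. Set $g=G\,\vartheta(f/G)$ and $Z=\{f\le G/(2C_0)\}$. The derivative bounds hold because $f/G$ has bounded derivatives. On $Z$, the first claim gives $G\le2C_0|v-f|+2b$. □

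The next lemma is the Jackson inequality. Its first step is the approximate deconvolution of Kruijer et al. [2010] and Shen et al. [2013]. Its second step deconvolves the residual up to a frequency chosen separately in each unit cube.

**Lemma 4.2.** *Let $g\in C^{2m}\cap L^2$ be positive, with $|\nabla^jg|\le Ag$ for $j\le2m$. Suppose that for every $\lambda$ there is $B_\lambda\ge0$ with*

$$\sum_{j=m}^{2m}|\nabla^jg|\le Ae^{-\lambda^2}g+B_\lambda.$$

*Then there is an integrable $s\ge0$ such that $q=\phi_\delta*s$ satisfies*

$$q\asymp g^2,\qquad\|g-\sqrt q\|^2\le C\sum_\lambda\lambda^{-4m}\|B_\lambda\|^2.$$

*The number $\delta>0$ and the constants depend only on $A,d,m$.*

*Proof.* Put $F=g^2$ and $T=\sum_{j<m}(-\delta^2\Delta/2)^j/j!$. Fix $\delta\le1/2$ small enough that $|TF-F|\le F/4$. Let $U=F-\phi_\delta*TF$.

The kernel $T\phi_\delta$ has integral 1 and vanishing moments of orders $1,\dots,2m-1$. Taylor's formula therefore gives

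$$|\nabla^jU(x)|\le\int|\nabla^{2m}F(x-h)|\,\nu(dh),\qquad0\le j\le2m,$$

for a fixed measure $\nu$ with all exponential moments finite. Each term in the Leibniz expansion of $\nabla^{2m}(g^2)$ has a factor of order at least $m$. Using $g(x+h)\le e^{A|h|}g(x)$, we obtain

$$|\nabla^jU|\le Cg\,(e^{-\lambda^2}g+B'_\lambda),\qquad\|B'_\lambda\|\le C\|B_\lambda\|.$$

Write $U=\sum_{z\in\mathbb Z^d}U_z$, using a partition of unity formed by translates of one smooth compactly supported function. Then

$$\|U_z\|_{H^{2m}}\le C_1e^{-\lambda^2}g(z)^2+g(z)b_{\lambda,z},\qquad\sum_zb_{\lambda,z}^2\le C\|B_\lambda\|^2.$$

Discard any $U_z$ that vanish. Let $\lambda_z$ be the least $\lambda$ for which $\|U_z\|_{H^{2m}}>2C_1e^{-\lambda^2}g(z)^2$. It follows that

$$\|U_z\|_{H^{2m}}\le2g(z)b_{\lambda_z,z},\qquad\|U_z\|_{H^{2m}}\le2C_1e^{-\lambda_z^2/4}g(z)^2\quad\text{if }\lambda_z>1.\tag{4}$$

Let $L_z$ be the restriction of $e^{|x-z|^2/2}U_z$ to frequencies $|\xi|\le\lambda_z$. By Plancherel's theorem, this restriction incurs $L^2$ error at most $C\lambda_z^{-2m}\|U_z\|_{H^{2m}}$. With $a=(1-\delta^2)^{-1}\le4/3$, a Gaussian integral shows that

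$$e^{i\xi\cdot x-|x|^2/2}=\phi_\delta*\Big[a^{d/2}e^{(a-1)|\xi|^2/2}\,e^{ia\xi\cdot x-a|x|^2/2}\Big].$$

Fourier inversion thus gives $e^{-|x-z|^2/2}L_z=\phi_\delta*s_z$ for a real function $s_z$. If $\lambda_z>1$, then Cauchy–Schwarz and (4) give

$$|s_z(x)|\le C\lambda_z^{d/2}e^{\lambda_z^2/6-\lambda_z^2/4}\,g(z)^2e^{-|x-z|^2/2}.$$

Replace $s_z$ by zero whenever $\lambda_z\le\lambda_*$. For a large enough constant $\lambda_*$, we have $\sum_z|s_z|\le F/4$. For every $z$, including those replaced, we still have

$$\big\|e^{|x-z|^2/2}(U_z-\phi_\delta*s_z)\big\|\le C\lambda_z^{-2m}g(z)b_{\lambda_z,z}.$$

Set $s=TF+\sum_zs_z$. Then $F/2\le s\le3F/2$, so $q\asymp F$. Also $F-q=\sum_z(U_z-\phi_\delta*s_z)$. Since $\sum_zg(z)^2e^{-|x-z|^2}\le CF(x)$, Cauchy–Schwarz yields

$$\|g-\sqrt q\|^2\le\int\frac{(F-q)^2}F\le C\sum_z\lambda_z^{-4m}b_{\lambda_z,z}^2\le C\sum_\lambda\lambda^{-4m}\|B_\lambda\|^2.\qquad□$$

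The converse requires two properties of a single mixture.

**Lemma 4.3.** *If $q\in\mathcal C_1$ and $v=\sqrt q$, then $|\nabla^jv|\le C_j\mathcal M_1v$ for all $j\ge0$. Also $W(v,1/n)\le2^{3-n}W(v,1)$ for integers $n\ge2$.*

*Proof.* Let $\pi_x$ be the posterior distribution of $\mu-x$ given the observation $x$, where $\mu$ is the component mean. Then

$$\frac{q(x+h)}{q(x)}=e^{-|h|^2/2}\int e^{h\cdot z}\,\pi_x(dz).\tag{5}$$

We have $|\nabla^iq|\le Cq\int(1+|z|)^i\,d\pi_x$. The chain rule and Hölder's inequality give

$$|\nabla^jv|^2\le Cq\int(1+|z|)^{2j}\,d\pi_x.$$

Now use $(1+|z|)^{2j}\le C\int_{|h|\le1}e^{h\cdot z}dh$ and (5) to obtain the first claim.

For the second, suppose $|h|\le1/n$ and $y:=v(x+h)/v(x)>2$. Jensen's inequality in (5) gives

$$\frac{v(x+nh)}{v(x)}-2\ge e^{-1/4}y^n-2\ge\frac{y^n}4\ge2^{n-3}(y-2).$$

Multiply by $v(x)$ and take $L^2$ norms over the set where $y>2$. □

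The next lemma is the Bernstein inequality.

**Lemma 4.4.** *Let $q,q'\in\mathcal C_1$, $w=\sqrt q-\sqrt{q'}$ and $N=\sqrt q+\sqrt{q'}$. There are functions $B_\lambda\ge0$ such that*

$$|\nabla^mw|\le Ce^{-\lambda^2/12}N+B_\lambda,\qquad\sum_\lambda\lambda^{-2m}\|B_\lambda\|^2\le C\big(\|w\|^2+W(N,1)^2\big).$$

*Proof.* Let $G=\mathcal M_1N$. By Lemma 4.3, we may apply Lemma 4.1 with $v=f=N$ to obtain $g$ and $Z$. Put $F=q-q'$ and $w_1=F/g$. Then

$$|w_1|\le C|w|,\qquad|\nabla^mw|\le|\nabla^mw_1|+CG1_Z.$$

The term $CG1_Z$ can be included in every $B_\lambda$.

Choose an even Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$, equals 1 for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. Set

$$\chi_\lambda(x)=\lambda^d\chi(\lambda x),\qquad k_\lambda(x)=\chi_\lambda(x)e^{-|x|^2/2}.$$

If $V,V'$ are independent standard normal vectors, then $|1-\hat k_\lambda(\xi)|\le\mathbb P(|\xi+V|>\lambda)$. For $j\le m$, Fourier inversion gives

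$$|\nabla^j(\phi_1-\phi_1*k_\lambda)|\le C\,\mathbb E\big[|V'|^j1\{|V+V'|>\lambda\}\big]\le Ce^{-\lambda^2/6}.$$

The left side is also at most $Ce^{-4|x|}$, because $\int|k_\lambda(y)|e^{4|y|}dy\le C$. The geometric mean of the two bounds is at most $Ce^{-\lambda^2/12}\omega(x)$. Integrate against the two mixing measures and use $\omega\le C\phi_1*\omega$ to get

$$|\nabla^j(F-F*k_\lambda)|\le Ce^{-\lambda^2/12}G^2.$$

The $m$th derivatives of $(F-F*k_\lambda)/g$ are therefore at most $Ce^{-\lambda^2/12}G$. By Lemma 4.1, this bound has the required form.

It remains to treat

$$\frac{F*k_\lambda(x)}{g(x)}=\int w_1(y)\,\Theta(x,y)\,\chi_\lambda(x-y)\,dy,\qquad\Theta(x,y):=\frac{g(y)}{g(x)}e^{-|x-y|^2/2}.$$

The $x$-derivatives of $\Theta$ up to order $m$ are bounded, and $|\Theta(x,y)-1|\le C|x-y|$. By Leibniz's rule and Young's inequality, the $m$th derivatives of this integral differ from $\nabla^m(w_1*\chi_\lambda)$ by at most $C\lambda^{m-1}\|w_1\|$ in $L^2$. These errors are square-summable against $\lambda^{-2m}$. Finally, since $\lambda$ is dyadic,

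$$\sum_\lambda\lambda^{-2m}\|\nabla^m(w_1*\chi_\lambda)\|^2\le C\int|\hat w_1(\xi)|^2\sum_{\lambda\ge|\xi|/2}(|\xi|/\lambda)^{2m}\,d\xi\le C\|w\|^2.\qquad□$$

We will twice use the following observation. Suppose

$$\mathsf S(\sigma)\le F(\sigma)+\sum_ja_j\mathsf S(t_j\sigma),\qquad t_j\ge1,\qquad\sum_ja_jt_j^\gamma<1\tag{6}$$

for some $\gamma>\alpha$. Then $\mathsf S\preceq F$. Indeed, iterating the inequality gives a convergent series of the form (1), and the remainder tends to zero because $\mathsf S\le1$.

*Proof of **Theorem 2.1**.* Fix $\gamma\in(\alpha,2m)$.

*Step 1: pointwise wavelet bounds.* Write $G_t=\mathcal M_tu$ and $G=G_1$. On $I^*$ we have $P(I^*)\le C\ell_I^dG_{\ell_I}^2$. Hence, for $j\le2m$ and $\ell\le1$,

$$|c_I\nabla^j\psi_I|\le C\rho_I\ell_I^{-j}G_{\ell_I}1_{I^*},\qquad G_\ell\le\ell^{-d/2}G,\qquad\Big|\nabla^j\sum_{\ell_I>1}c_I\psi_I\Big|\le CG.\tag{7}$$

The last bound follows by expanding in scaling functions.

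Let $u_*$ be the sum of the terms with $\ell_I\le1$ and $\rho_I>\ell_I^{d+2}$. Such a term of scale $2^{-j}$ has $\tau_I\le t_j:=2^{-j}\sqrt{1+(d+2)j}$. By (3) and (7), for $0\le\theta\le1$,

$$|u-u_*|+|\nabla(u-u_*)|\le CG,\qquad\|u_*\|_{H^\theta}^2\le C\sum_{j\ge0}4^{\theta j}\Omega(t_j).\tag{8}$$

*Step 2: construction of a mixture.* Define

$$f=\sum_{\tau_I>1}c_I\psi_I,\qquad\mathcal E=\sum_{k\ge0}2^{-\gamma k}(\Omega+\mathsf S)(2^k).$$

Then $\|u-f\|^2=\Omega(1)$. The sum $f$ contains every term with $\ell_I>1$, and its other terms have $\rho_I<e^{1-\ell_I^{-2}}$. Thus (7) gives $|\nabla^jf|\le CG$ for $j\le2m$. Lemma 4.1 supplies $g\asymp G$ and $Z$ with

$$\|u-g\|^2+\|G1_Z\|^2\le C\mathcal E.$$

To check the hypothesis of Lemma 4.2, let $m\le j\le2m$. Split $f=f'_\lambda+f''_\lambda$, where $f'_\lambda$ contains the terms with $\rho_I>e^{-2\lambda^2}$. These terms have $\lambda\ge\tau_I/(\sqrt3\,\ell_I)$. By (3) and $\ell_I\le\tau_I$,

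$$\sum_\lambda\lambda^{-4m}\|\nabla^jf'_\lambda\|^2\le C\sum_{\tau_I>1}c_I^2\ell_I^{-2j}\Big(\frac{\ell_I}{\tau_I}\Big)^{4m}\le C\sum_{\tau_I>1}c_I^2\tau_I^{-2m}\le C\mathcal E.$$

The terms of $f''_\lambda$ satisfy $\rho_I\le e^{-\lambda^2}\sqrt{\rho_I}$. So (7) and Lemma 4.1 give

$$|\nabla^jf''_\lambda|\le Ce^{-\lambda^2}\sum_{k\ge0}2^{-km}G_{2^k}\le Ce^{-\lambda^2}(u+b),$$

where $\|b\|\le C\sum_{k\ge0}2^{-km}W(u,2^k)\le C\mathcal E^{1/2}$.

Now use $u\le g+|u-g|$ and $|\nabla^jg|\le|\nabla^jf|+CG1_Z$. Lemma 4.2 applies and produces an unnormalized mixture $q=\phi_\delta*s$ with

$$q\asymp G^2,\qquad\|u-\sqrt q\|^2\le C\mathcal E.$$

*Step 3: relative entropy.* Normalizing $q$ and using $\log y\le y-1$ gives

$$\mathsf D(\delta)\le\int\Big(p\log\frac pq-p+q\Big).$$

Where $|u_*|\le G$, the ratio $p/q$ is bounded by (8), so the integrand is at most $C(u-\sqrt q)^2$. Elsewhere it is at most $Cu_*^2(1+\log(|u_*|/G))$.

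Fix $0<\theta<\min(1,\alpha)/2$ and put $\nu=2d/(d-2\theta)>2$. For a unit lattice cube $J$, let $a_J$ and $A_J$ be the $L^2(J)$ and $L^\nu(J)$ norms of $u_*$. Since $|u_*|\le u+CG$, we have $a_J\le CG$ on $J$. When $a_J>0$, Jensen's inequality gives

$$\int_Ju_*^2\log_+\frac{|u_*|}{a_J}\le\frac{a_J^2}{\nu-2}\log\big(1+(A_J/a_J)^\nu\big)\le CA_J^2.$$

The fractional Sobolev inequality on cubes gives $\sum_JA_J^2\le C\|u_*\|_{H^\theta}^2$. Consequently,

$$\mathsf D(\delta)\le C\mathcal E+C\sum_{j\ge0}4^{\theta j}\Omega(t_j).$$

Because $2\theta<\alpha<\gamma$, this proves $\mathsf D\preceq\Omega+\mathsf S$.

*Step 4: the converse for steepness.* Apply Lemma 4.3 to nearly optimal mixtures, and use the Lipschitz property of $W$. For $n\ge3$, this gives

$$\mathsf S(\sigma)\le72\,\mathsf H(n\sigma)+2\cdot4^{3-n}\mathsf S(n\sigma).$$

For large $n$, (6) applies. Thus $\mathsf S\preceq\mathsf H$.

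*Step 5: the converse for roughness.* Fix $\eta>0$. For $k\ge0$, choose $v_k\ge0$ with $v_k^2\in\mathcal C_{2^k}$ and $\|u-v_k\|^2\le\mathsf H(2^k)+\eta$. Put $w_k=v_k-v_{k+1}$. Since $v_k\to0$ uniformly,

$$c_I=\langle u-v_0,\psi_I\rangle+\sum_{k\ge0}\langle w_k,\psi_I\rangle.$$

Apply Lemma 4.4 at bandwidth $2^k$, and replace $v_k+v_{k+1}$ by $2u$ at the cost of their difference. We obtain

$$2^{km}|\nabla^mw_k|\le Ce^{-\lambda^2/12}u+B_{k,\lambda},\qquad\sum_\lambda\lambda^{-2m}\|B_{k,\lambda}\|^2\le CE_k,$$

where $E_k=(\mathsf H+\mathsf S)(2^{k+1})+\eta$.

Let $\delta'\le1/4$, and suppose $\tau_I\le\delta'$. Then $\ell_I\le\delta'$ and $\rho_I\ge e^{-\ell_I^{-2}/12}$. Taking $\lambda=1/\ell_I$ and using (3), we find

$$|\langle w_k,\psi_I\rangle|\le C2^{-km}\ell_I^m\Big(|c_I|+\|B_{k,1/\ell_I}\|_{L^2(I^*)}\Big).$$

For a small enough constant $\delta'$, the terms involving $|c_I|$ sum over $k$ to at most $|c_I|/2$. Absorb them and take the $\ell^2$ norm over these $I$. Bessel's inequality and bounded overlap give

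$$\Omega(\delta')^{1/2}\le2\|u-v_0\|+C\sum_{k\ge0}2^{-km}E_k^{1/2}.$$

Let $\eta\to0$ and apply Cauchy–Schwarz to get $\Omega\preceq\mathsf H+\mathsf S$. Altogether,

$$\mathsf H\le\mathsf D\preceq\Omega+\mathsf S\preceq\mathsf H.$$

*Step 6: rates.* We may take $r(\sigma)=\sigma^\alpha(1+\log_+(1/\sigma))^\kappa$ for all $\sigma>0$. Then

$$r(t\sigma)\le C_\epsilon(t^{\alpha-\epsilon}+t^{\alpha+\epsilon})r(\sigma).$$

Since $\mathsf H$ and $\Omega+\mathsf S$ are bounded, an $O(r)$ bound near zero for either extends to all $\sigma$. Relation (1) then transfers it around the chain above.

Suppose also that $F\ge cr$ near zero in (1). Discard a tail of the series contributing at most $cr(\sigma)/2$. Monotonicity gives $F'(t\sigma)\ge c'r(\sigma)$, where $t$ is the largest remaining $t_j$. Exact orders therefore transfer as well. □

*Proof of **Theorem 2.2**.* First let $\alpha>2$. If $u\notin H^1$, the series in (8) diverges for $\theta=1$ at every bandwidth, and the required comparisons are trivial. Otherwise put $\Lambda(\sigma)=\|(\sigma|\nabla u|-u)_+\|^2$. Splitting the values of the score dyadically gives

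$$\mathsf T(\sigma)\le\Lambda(4\sigma),\qquad\Lambda(\sigma)\le\sum_{j\ge0}4^j\mathsf T(2^{-j}\sigma).$$

Thus $\Lambda\simeq\mathsf T$. Integrating the derivative of $2^{-t}u(x+th)$ over $0\le t\le1$ gives $\mathsf S(\sigma)\le\Lambda(2\sigma)$.

Conversely, (8) and Lemma 4.1 give $|\nabla u|\le Cu+|\nabla u_*|+b$ with $\|b\|^2\le C\mathsf S(1)$. Taking $\theta=1$ in (8) shows that $\Lambda\preceq\Omega+\mathsf S$. Hence $\Omega+\mathsf T\simeq\Omega+\mathsf S$.

Now let $\alpha<5$. We must show $\mathsf S\preceq\Omega$. The argument uses intervals of monotonicity, in the spirit of Bourdaud and Meyer [1991]; compare the square-root inequality of Lions and Villani [1995].

Fix a small $\eta>0$. Delete from the expansion of $u$ every term with $\ell_I=2^k$ and $\rho_I\le\eta2^{-(d+3)|k|}$. Let $f_k$ be the sum of the remaining terms of scale $2^k$. Then

$$\|f_k\|^2\le\Omega(s_k),\qquad s_k:=2^k\sqrt{\log(e/\eta)+(d+3)|k|}.$$

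Put $f=\sum_{k\ge1}f_k$. By (7), the deleted terms sum in absolute value to at most $C\eta\sum_{k\ge0}2^{-3k}G_{2^k}$. For small $\eta$, Lemma 4.1 gives

$$|u-f|\le\frac u{10}+b,\qquad\|b\|\le\sum_{k\le0}\|f_k\|+C\eta\sum_{k\ge0}2^{-3k}W(u,2^k).\tag{9}$$

In particular, $f_-\le b$.

Restrict $f$ to a line parallel to a coordinate axis. For almost every such line, the restriction is in $H^3(\mathbb R)$. Let $J$ be a component of $\{f'>0\}$; components of $\{f'<0\}$ are treated by reflection. Put

$$A=\sup_J|f''|,\qquad\mu=(\inf_Jf)_-,\qquad c=1/(3d).$$

Since $f'$ tends to zero at both ends of $J$, the function $f''$ has a zero in $J$. Thus $A\le\operatorname{osc}_Jf''$. Integration also gives $f'^2\le2A(f+\mu)$ on $J$.

On the part of $J$ where $0<cf<f'$, both $f$ and $f'$ are therefore at most $C(A+\mu)$. Changing variables from $x$ to $f$ bounds the integral of $f'^2$ over this part by $C(A+\mu)^2$. If this part is non-empty and $\mu>A$, then $J$ begins with a unit interval on which $f\le-\mu/2$. In all cases,

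$$\int_J\big(|(f_+)'|-cf_+\big)_+^2\le C(\operatorname{osc}_Jf'')^2+C\int_Jf_-^2.$$

The inequality $(x-y)^2\le2\big|x|x|-y|y|\big|$ gives $(\operatorname{osc}_Jf_k'')^2\le4\int_J|f_k''f_k'''|$. Sum over $J$, integrate over lines, and use Minkowski's inequality and (3). For each coordinate $i$,

$$\big\|(|\partial_if_+|-cf_+)_+\big\|\le C\|b\|+C\sum_{k\ge1}2^{-5k/2}\|f_k\|.$$

By Grönwall's inequality, the same bound, with a larger constant, holds for $\|(f_+(\cdot+h)-\frac32f_+)_+\|$ when $|h|\le1$. Since $\frac32\cdot\frac{11}9<2$, (9) now yields

$$W(u,1)\le C\sum_{k\in\mathbb Z}\min(1,2^{-5k/2})\,\Omega(s_k)^{1/2}+C\eta\sum_{k\ge0}2^{-3k}W(u,2^k),$$

with $C$ independent of $\eta$. Square, rescale and apply Cauchy–Schwarz. The first sum contributes a function $F\preceq\Omega$, because $0<\alpha<5$. For small $\eta$, the second satisfies (6) with $\gamma=5$. Hence $\mathsf S\preceq\Omega$. □

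*Proof of **Corollary 2.3**.* Take $m>\beta$. If $M(x)|h|$ is below a small constant, (2) puts $p(x+h)/p(x)$ in $[1/2,3/2]$. It also shows that $u(x+h)/u(x)$ is within $C(M(x)|h|)^\beta$ of a polynomial in $h$ of degree less than $\beta$. The first fact gives

$$\mathsf S(\sigma)\le P\{M\ge c/\sigma\}=O(\sigma^{2\beta+\epsilon}).$$

Together, the two facts give $\rho_I\le C(M(x)\ell_I)^\beta$ for $P$-almost every $x\in I^*$. When $M(x)\ell_I$ is not small, this bound follows from $\rho_I\le1$. With $\nu=2+\epsilon/\beta$, integration and Hölder's inequality yield

$$\sum_{\ell_I=\ell}P(I^*)\rho_I^\nu\le C\ell^{2\beta+\epsilon},\qquad\sum_{\ell_I=\ell}c_I^2\le C\ell^{2\beta}.$$

Let $\ell_0^2=2\sigma^2/(\beta\log(1/\sigma))$. Scales at most $\ell_0$ contribute $O(\ell_0^{2\beta})$ to $\Omega(\sigma)$. Any other contributing term has $\ell_I\le\sigma$ and $\rho_I\ge\sigma^{\beta/2}$. It therefore satisfies $c_I^2\le\sigma^{-\epsilon/2}P(I^*)\rho_I^\nu$, and these terms total $O(\sigma^{2\beta+\epsilon/2})$. Theorem 2.1 gives the upper bound.

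For non-integer $\beta$ and small $c>0$, take

$$p(x)\propto\phi_1(x)\Big(1+c\sum_{j\ge0}2^{-j\beta}\cos(2^jx_1)\Big).$$

The series is a bounded $C^\beta$ function, so (2) holds with $M(x)=C(1+|x|)$. The characteristic function of $p$ at $2^je_1$ is at least $c'2^{-j\beta}$. That of any $q\in\mathcal C_\sigma$ has modulus at most $e^{-\sigma^24^j/2}$. Choose the least $j$ with $\sigma^24^j\ge2(\beta+1)\log(1/\sigma)$. Then

$$2\|u-\sqrt q\|\ge\|p-q\|_{L^1}\ge c'2^{-j\beta}-\sigma^{\beta+1},$$

which gives the matching lower bound. □

*Proof of **Corollary 2.4**.* Take $m$ sufficiently large in each case.

For the Laplace density, $\mathsf S$ vanishes near zero. By (3), cubes avoiding the origin contribute $O(\sigma^{2m})$ to $\Omega(\sigma)$. The boundedly many other coefficients at scale $\ell$ equal $\ell^{3/2}(a_k+O(\ell))$, where $a_k$ is a fixed non-zero multiple of $\int|x|\psi(x-k)\,dx$. Some $a_k$ is non-zero, since otherwise $|x|$ would equal its smooth unit-scale projection. These coefficients have $\rho_I\le C\ell$, with $\rho_I\asymp\ell$ when $a_k\ne0$. Thus $\Omega(\sigma)\asymp(\sigma^2/\log(1/\sigma))^{3/2}$.

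For the gamma density, the integrand defining $\mathsf S(\sigma)$ vanishes outside $|x|\le C\sigma$. Taking $h=\sigma$ and $-\sigma<x<0$ then shows that $\mathsf S(\sigma)\asymp\sigma^\alpha$. At scale $\ell$, cubes within distance $\ell$ of zero have total probability $O(\ell^\alpha)$. The other cubes have energy at most $C\ell^{2m}\int_\ell^\infty|u^{(m)}|^2=O(\ell^\alpha)$. Hence $\Omega(\sigma)=O(\sigma^\alpha)$.

In the third case, (3) gives $\Omega(\sigma)=O(\sigma^{2m})$. The score is $4/x-x$, so $\mathsf T(\sigma)\asymp\sigma^5$. Theorems 2.1 and 2.2 complete the proof. □

*Proof of **Theorem 3.1**.* We show that, for large $n$,

$$\mathbb E\Big[\|u-\sqrt{\hat p}\|^2+\tfrac12\epsilon_n\hat\sigma^{-d}\Big]\le\mathcal R_n\le\min_\sigma\big[\mathsf D(\sigma)+\epsilon_n\sigma^{-d}\big],\tag{10}$$

where the minimum is over the allowed bandwidths. The upper bound follows by comparing $\hat p$ with fixed mixtures.

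For the lower bound we use local moment matching, as in Zhang [2009]. Consider mixtures with means in $[-K,K]^d$, where $K$ is a positive integer. Rescale to unit bandwidth and partition the means into unit cubes $J$. Record the moments $m_{J,k}$ about each cube's center, for $|k|\le C\log n$.

Both the $L^1$ and $L^\infty$ norms of $\partial^k\phi_1$ are at most $\sqrt{k!}$. So the omitted Taylor terms total at most $n^{-3}$ in either norm. The retained terms are a Lipschitz function of the moments in the norm $\sum_J\max_k|m_{J,k}|$, and the moment vectors lie in its unit ball. A volume bound gives a net of mixtures with

$$\log(\text{cardinality})\le C(K/\sigma)^d(\log n)^{d+1}.$$

Its accuracy is $Cn^{-3}$ in $L^1$ and $Cn^{-3}\sigma^{-d}$ in $L^\infty$. After increasing $C$, these log-cardinality bounds define codelengths $L$ satisfying Kraft's inequality over all the nets.

At each bandwidth the MLE exists and satisfies $\hat p(X_i)\ge\phi_{\hat\sigma}(0)/n$, by the gradient condition of Lindsay [1983]. Its means lie in the convex hull of the data [Brinda et al., Lem 4.4]. Let $K=\lceil\max_i|X_i|\rceil$, and let $\tilde p$ be a corresponding net point. For large $n$,

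$$\sum_i\log\frac{\hat p(X_i)}{\tilde p(X_i)}\le2,\qquad\|u-\sqrt{\hat p}\|^2\le\|u-\sqrt{\tilde p}\|^2+\frac2n.$$

For any estimator in a countable family with Kraft codelengths $L$, the redundancy inequality [Barron and Cover, 1991; Barron et al., 2008] states that

$$n\,\mathbb E\|u-\sqrt{\tilde p}\|^2\le\mathbb E\Big[\sum_i\log\frac{p(X_i)}{\tilde p(X_i)}+2L(\tilde p)\Big].$$

The tail assumption and $\hat\sigma\ge1/n$ give $\mathbb E(K/\hat\sigma)^d\le(\log n)^d\,\mathbb E\hat\sigma^{-d}+o(1)$. Hence $2\mathbb EL(\tilde p)+4\le\frac12n\epsilon_n\mathbb E\hat\sigma^{-d}$ for large $n$. This proves (10).

If $\Omega+\mathsf S=O(\sigma^\alpha)$, apply Theorem 2.1 and choose $\sigma\asymp\epsilon_n^{1/(\alpha+d)}$ in (10).

Conversely, the stated redundancy rate and (10) provide bandwidths $\sigma_n$ with

$$\mathsf H(\sigma_n)+\tfrac12\epsilon_n\sigma_n^{-d}\le C\epsilon_n^{\alpha/(\alpha+d)}.$$

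Then $\sigma_n\ge s_n:=c\epsilon_n^{1/(\alpha+d)}$, so $\mathsf H(s_n)\le Cs_n^\alpha$. Since $s_{n+1}/s_n\to1$, monotonicity gives $\mathsf H(\sigma)=O(\sigma^\alpha)$. Apply Theorem 2.1 again. □

*Proof of **Theorem 3.2**.* For a coupling of $X\sim P$ and $Y\sim Q$ with finite distortion, the divergence of the joint law from $Q(dy)\phi_\sigma(x-y)dx$ is

$$I(X;Y)-h(P)+\frac d2\log(2\pi\sigma^2)+\frac{\mathbb E|X-Y|^2}{2\sigma^2}.$$

By data processing, this is at least $\mathsf D(\sigma)$.

Conversely, take a mixture $q$ with $D(P\|q)<\infty$, and couple $P$ with the posterior under $q$. The resulting law has divergence $D(P\|q)$ from the mixture's joint law, and hence finite distortion. Replacing the mixing measure by the actual marginal of $Y$ can only reduce the divergence. Minimizing over couplings therefore gives

$$\mathsf D(\sigma)=\inf_{s>0}\Big[\Gamma(s)+\frac d2\Big(\frac{s^2}{\sigma^2}-1-\log\frac{s^2}{\sigma^2}\Big)\Big].\tag{11}$$

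In particular, $0\le\mathsf D\le\Gamma$.

Next, $\Gamma$ is non-decreasing. Suppose $\mathbb E|X-Y|^2\le ds^2$ and $t<s$. With $a=1-t^2/s^2$ and an independent standard normal $V$, set

$$Y'=Y+a(X-Y)+t\sqrt a\,V.$$

This has distortion at most $dt^2$. The Gaussian capacity bound gives $I(X;Y'\mid Y)\le d\log(s/t)$, so $\Gamma(t)\le\Gamma(s)$.

Apply (11) at $2\sigma$, separating $s\ge\sigma$ from $s<\sigma$. We obtain

$$\mathsf D(2\sigma)\ge\min\Big\{\Gamma(\sigma),\ \frac d2\Big(\log4-\frac34\Big)\Big\}.$$

The second entry exceeds $d/4$, which proves the upper bound on $\Gamma$. The rate statements follow from Theorem 2.1. □

## References

F. Autin, E. Le Pennec, J.-M. Loubes, and V. Rivoirard. Maxisets for model selection. *Constructive Approximation*, 31:195–229, 2010.

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

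A. R. Barron, C. Huang, J. Li, and X. Luo. *The MDL Principle, Penalized Likelihoods, and Statistical Risk*. Tampere University Press, 2008.

G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, 97:351–360, 1991.

W. D. Brinda, J. M. Klusowski, and A. R. Barron. Expected redundancy of mixtures from unconstrained families. Manuscript.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics*, 19(3):1257–1272, 1991.

S. Ghosal and A. van der Vaart. Posterior convergence rates of Dirichlet mixtures at smooth densities. *The Annals of Statistics*, 35(2):697–723, 2007.

T. Koch. The Shannon lower bound is asymptotically tight. *IEEE Transactions on Information Theory*, 62(11):6155–6161, 2016.

W. Kruijer, J. Rousseau, and A. van der Vaart. Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics*, 4:1225–1257, 2010.

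J. Q. Li and A. R. Barron. Mixture density estimation. In *Advances in Neural Information Processing Systems*, volume 12, pages 279–285, 2000.

T. Linder and R. Zamir. On the asymptotic tightness of the Shannon lower bound. *IEEE Transactions on Information Theory*, 40(6):2026–2031, 1994.

B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *The Annals of Statistics*, 11(1):86–94, 1983.

P.-L. Lions and C. Villani. Régularité optimale de racines carrées. *Comptes Rendus de l'Académie des Sciences, Série I*, 321:1537–1541, 1995.

Y. Ma, Y. Wu, and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

C. Maugis-Rabusseau and B. Michel. Adaptive density estimation for clustering with Gaussian mixtures. *ESAIM: Probability and Statistics*, 17:698–724, 2013.

Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

H. D. Nguyen. Characterisations of Kullback–Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899, 2026.

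K. Rose. A mapping approach to rate-distortion computation and analysis. *IEEE Transactions on Information Theory*, 40(6):1939–1952, 1994.

W. Shen, S. T. Tokdar, and S. Ghosal. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika*, 100(3):623–640, 2013.

C.-H. Zhang. Generalized maximum likelihood estimation of normal mixture densities. *Statistica Sinica*, 19:1297–1318, 2009.
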